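# One Half is the Approximation Threshold of Solvable Absolute Value Equations, unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for the general absolute value equation (AVE) are commonly compared by the number of equations they leave violated. We determine the best worst-case guarantee of this kind that is available in polynomial time. If a rational AVE in $N$ unknowns has a solution, one linear program yields a point satisfying at least $N/2$ equations. We prove that, for every fixed $c>0$, it is NP-hard to satisfy more than $N/2+N/(\log N)^c$ equations of a solvable AVE. This holds with no restriction on the point, with an absolute tolerance on each equation, and for matrices arbitrarily close to the identity. More generally, unless P = NP, the threshold is $1/k$ for solvable vertical linear complementarity problems with a fixed number $k\ge2$ of affine pieces per equation. The main tool is a square complementarity system whose analysis rests on a quantitative form of Descartes' rule of signs.

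**Keywords:** absolute value equation; complementarity; hardness of approximation; Descartes' rule of signs

**AMS Subject Classification:** 90C33; 90C60; 68Q17; 90C59

## 1 Introduction

Given $A\in\mathbb R^{N\times N}$ and $b\in\mathbb R^N$, the absolute value equation asks for $x\in\mathbb R^N$ with

$$F(x):=Ax-|x|-b=0, \tag{AVE}$$

the absolute value being taken componentwise. It is closely related to the vertical linear complementarity problem of Cottle and Dantzig [6],

$$H(z):=\min\left(z,\ M^1z+q^1,\ \dots,\ M^{k-1}z+q^{k-1}\right)=0, \tag{VLCP}$$

where $k\ge2$, $M^r\in\mathbb R^{N\times N}$, $q^r\in\mathbb R^N$ and the minimum is componentwise. The case $k=2$ is the linear complementarity problem (LCP). In all complexity statements the data are rational.

Deciding solvability is NP-hard for both problems [5, 15]. Efficient algorithms exist under additional hypotheses, for instance when all singular values of $A$ exceed $1$ [17] or when the LCP has a sufficient matrix of bounded handicap; see [12] for a survey and [14] for recent progress.

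For general matrices one uses heuristics, and a usual measure of their quality is the number of violated equations. Mangasarian [16] reports this number for a concave minimization method. Abdallah, Haddou and Migot [1] start from one linear program and then minimize a sequence of smoothed concave penalties. On their random problems, they never leave more than one equation violated. Their best penalty converges precisely to the number of violated equations, and they close by asking whether other reformulations of complementarity can do better.

NP-hardness of solvability does not settle this question. It leaves room for an efficient method that always satisfies 99% of the equations of a solvable (AVE). We are not aware of an earlier result determining which fraction can be guaranteed.

We show that, unless P = NP, this fraction is exactly $1/2$ for solvable (AVE) and exactly $1/k$ for solvable (VLCP) with fixed $k$. These fractions are attained by an elementary vertex argument. Our contribution is the matching hardness, Theorems 5.1 and 5.2. In the worst case, therefore, no polynomial-time method improves by a constant fraction on the linear program that initializes the algorithm of [1]. The theorems cover arbitrary real points, so they also apply to Newton and smoothing methods that leave the feasible polyhedron.

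The closest earlier results concern overdetermined systems. Håstad [11] found optimal thresholds for several finite constraint problems. For linear inequalities the threshold is $1/2$ [2, 9, 10], but the hard instances there are necessarily infeasible. Khot and Saket [13] proved hardness of learning intersections of two halfspaces on consistent data. Section 4 follows this line of work in encoding Label Cover by real variables and random signs.

The new difficulty is that (AVE) is square. Every added equation brings a new real unknown, and every abandoned equation frees one, so repeating constraints in the usual way does not give the right gap. For example, $|t|=1$ can be encoded by

$$|x_1|=1,\qquad |x_2|=x_1-t,\qquad |x_3|=t-x_1,$$

but two of these three equations can be satisfied for every $t$. We construct $K$ equations in $K$ new unknowns which are solvable when $t=\pm1$, and of which fewer than $K/2+2$ can hold when $t$ is away from $\pm1$. The unknowns are the coefficients of a polynomial. Related sign-alternation arguments, in the form of cyclic polytopes, were used in [19, 22] to obtain long pivoting paths.

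Section 2 relates the two problems and gives the linear programming guarantee. Section 3 contains the square construction, and Section 4 the hardness of an overdetermined system. Section 5 combines them.

## 2 AVE as a Complementarity Problem

Following [1], consider the linear relaxation

$$A(x^+-x^-)-(x^++x^-)=b,\qquad x^+\ge0,\quad x^-\ge0. \tag{1}$$

It is feasible whenever (AVE) is solvable. If $(x^+,x^-)$ satisfies (1) and $x=x^+-x^-$, then

$$F(x)=x^++x^--|x^+-x^-|=2\min(x^+,x^-). \tag{2}$$

The smoothing functions of [1] satisfy $\theta_r(0)=0$ and $\theta_r(t)\to1$ as $r\searrow0$ for $t>0$. By (2), the penalty

$$\sum_{i=1}^N\big(\theta_r(x_i^+)+\theta_r(x_i^-)-\theta_r(x_i^++x_i^-)\big)$$

of their method TAVE2 tends, on the polyhedron (1), to the number of violated equations.

The next proposition is a standard counting argument.

**Proposition 2.1.** *If (AVE) is solvable, one can compute in polynomial time a point satisfying at least $N/2$ of its equations. If (VLCP) is solvable, one can compute in polynomial time a point satisfying at least $N/k$ of its equations.*

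*Proof.* A basic feasible solution of (1) can be computed in polynomial time. It has at most $N$ nonzero components, and by (2) each violated equation accounts for two of them.

For (VLCP), the polyhedron $\{z: H(z)\ge0\}$ is non-empty and lies in $\mathbb R^N_+$. It therefore has a vertex, which can be computed in polynomial time. At least $N$ of its $kN$ defining inequalities are tight there. Each index $i$ owns $k$ inequalities, and $H_i(z)=0$ as soon as one of them is tight. □

In particular, the guarantee holds for any optimal basic solution of the initial linear program of [1], which minimizes $\sum_i(x_i^++x_i^-)$ over (1).

We will rescale the arguments of a minimum several times.

**Lemma 2.2.** *Let $a_1,\dots,a_k\in\mathbb R$ and $\lambda_1,\dots,\lambda_k\ge1$. Then $\min_r\lambda_ra_r$ vanishes if and only if $\min_ra_r$ does, and $|\min_r\lambda_ra_r|\ge|\min_ra_r|$.*

*Proof.* If all $a_r$ are positive, the minimum does not decrease. If the minimum is zero, it remains zero. If it is negative, it does not increase. □

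The classical passage from LCP to (AVE) [15, 17] can be carried out equation by equation, at all points of the space.

**Lemma 2.3.** *Given rational $M$, $q$ and $0<\delta\le1$, one can compute in polynomial time an (AVE) with $\|A-I\|_2\le\delta$, a number $\lambda\ge1$ and an affine bijection $z\mapsto x$ of $\mathbb R^N$ such that*

$$F(x)=\min(\lambda z,\ Mz+q).$$

*Proof.* Take $\lambda=1+\lceil 4\delta^{-1}\sum_{i,j}|M_{ij}|\rceil$, so that $\|M\|_2\le\delta\lambda/4$. Set

$$A=(\lambda I+M)(\lambda I-M)^{-1},\qquad b=-\tfrac12(A+I)q,\qquad x=\tfrac12\big((\lambda I-M)z-q\big).$$

With $w=Mz+q$ we have $x=(\lambda z-w)/2$ and $Ax-b=(\lambda z+w)/2$. Hence $F(x)=\min(\lambda z,w)$. Finally, $A-I=2M(\lambda I-M)^{-1}$ has norm at most $(\delta/2)/(1-\delta/4)\le\delta$. □

## 3 Amplification by a Square System

Fix integers $k\ge2$ and $K\ge1$ and a rational number $0<\eta\le1$. Put

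$$\Lambda=\lceil 65kK^2/\eta\rceil,\qquad \tau_j=\Lambda^j\quad(1\le j\le2K).$$

To $y\in\mathbb R^K$ we associate the polynomials

$$p(\tau)=\sum_{d=1}^Ky_d\tau^d,\qquad p_r(\tau)=\sum_{\substack{1\le d\le K\\ d\equiv r\ (\mathrm{mod}\ k-1)}}y_d\tau^d\quad(1\le r\le k-1).$$

Thus $p=\sum_rp_r$, and there is no constant term. For a parameter $t\in\mathbb R$ and $1\le i\le K$, define

$$G_i(t,y)=\min\Big(1-t-p(\tau_{2i}),\ \min_{1\le r\le k-1}\big[1+t+kp_r(\tau_{2i-1})-p(\tau_{2i-1})\big]\Big). \tag{3}$$

This is a minimum of $k$ affine functions of $(t,y)$. Each is the sum of an *offset* $1\pm t$ and a *polynomial part*. In the case $k=2$, which is the one needed for (AVE), it reads

$$G_i(t,y)=\min\big(1-t-p(\tau_{2i}),\ 1+t+p(\tau_{2i-1})\big).$$

The idea is as follows. When $t$ is away from $\pm1$, satisfying one equation requires a term of $p$ of noticeable size. At all later nodes the largest term of $p$ then dwarfs the offsets, and each further satisfied equation uses up $k$ degrees of $p$.

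For $y\ne0$ let $m_j=\max_d|y_d|\tau_j^d$. Since all degrees are at least one,

$$m_{j+1}\ge\Lambda m_j. \tag{4}$$

A degree $d$ is *active at $j$* if $|y_d|\tau_j^d\ge m_j/(8K)$. It is *positive* or *negative* according to the sign of $y_d$. The terms of $p(\tau_j)$ of inactive degree have total absolute value at most $m_j/8$.

The proof of Theorem 3.3 rests on two lemmas, in which $y\neq0$.

**Lemma 3.1.** *If $j<j'$, $d$ is active at $j$ and $d'$ is active at $j'$, then $d\le d'$.*

*Proof.* Both $y_d$ and $y_{d'}$ are nonzero, and

$$8K|y_d|\tau_j^d\ge|y_{d'}|\tau_j^{d'},\qquad 8K|y_{d'}|\tau_{j'}^{d'}\ge|y_d|\tau_{j'}^d.$$

Multiplying gives $(\tau_{j'}/\tau_j)^{d-d'}\le64K^2<\Lambda$. Since $\tau_{j'}/\tau_j\ge\Lambda$, we get $d\le d'$. □

**Lemma 3.2.** *Let $1\le j\le 2K$.*

*a) If $p(\tau_j)\le m_j/2$, then some negative degree is active at $j$.*

*b) Suppose that $kp_r(\tau_j)-p(\tau_j)\ge-m_j/2$ for all $r$. Then the degrees active at $j$ include either $k-1$ positive degrees, or a positive and a negative degree that differ by at least $k-1$.*

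*Proof.* We write $m$, $p$, $p_r$ for $m_j$, $p(\tau_j)$, $p_r(\tau_j)$.

a) If all active degrees are positive, then $p\ge m-m/8>m/2$.

b) Put $g_r=kp_r-p+m/2\ge0$ and $g=\sum_rg_r=p+(k-1)m/2$. Then $k(p_r+m/2)=g_r+g$ lies in $[g,2g]$. Consequently, for all $r$ and $r'$,

$$0\le p_{r'}+m/2\le2(p_r+m/2). \tag{5}$$

Let $r'$ be the residue class of a degree at which the maximum $m$ is attained. If this class contains active degrees of both signs, they differ by a nonzero multiple of $k-1$ and we are done.

Otherwise $|p_{r'}|\ge7m/8$. The first inequality of (5) forces $p_{r'}\ge7m/8$. The second then gives $p_r\ge3m/16>m/8$ for every $r$. Hence each of the $k-1$ classes contains an active positive degree. □

**Theorem 3.3.** *If $t=\pm1$, then $G_i(t,0)=0$ for all $i$. If $|t-1|>\eta$ and $|t+1|>\eta$, then for every $y\in\mathbb R^K$*

$$\#\{i:\ |G_i(t,y)|\le\eta/2\}<\frac Kk+2.$$

*Proof.* The first claim follows from $G_i(t,0)=\min(1-t,1+t)$.

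For the second, let $i_0<i_1<\dots<i_h$ be the indices being counted. We may assume $h\ge2$. Put $\alpha=\min(|1-t|,|1+t|)>\eta$. Both offsets have absolute value between $\alpha$ and $\alpha+2$.

One of the $k$ arguments of $G_{i_0}$ has absolute value at most $\eta/2$. Its polynomial part therefore has absolute value at least $\alpha/2$, and in particular $y\neq0$. Every polynomial part in $G_{i_0}$ is bounded in absolute value by $kKm_{2i_0}$. So $m_{2i_0}\ge\alpha/(2kK)$, and (4) gives

$$m_j\ge\frac{\Lambda\alpha}{2kK}\ge\frac{32\alpha}{\eta}\qquad\text{for all } j>2i_0. \tag{6}$$

Now let $1\le l\le h$. All arguments of $G_{i_l}$ are at least $-\eta/2$. Hence all their polynomial parts are at least $-(\alpha+3)\ge-4\alpha/\eta$. By (6), the hypothesis of Lemma 3.2 a) holds at $j=2i_l$, and that of Lemma 3.2 b) holds at $j=2i_l-1$.

By a), we can choose a negative degree $d_l$ active at $2i_l$. We claim that

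$$d_l-d_{l-1}\ge k\qquad(2\le l\le h). \tag{7}$$

Since $2i_{l-1}<2i_l-1<2i_l$, Lemma 3.1 places every degree active at $2i_l-1$ in the interval $[d_{l-1},d_l]$. The positive ones lie strictly inside, because both endpoints are negative degrees.

In the first alternative of b), the interval has at least $k-1$ interior integers. In the second, it contains two integers at distance at least $k-1$, one of which is interior. In both cases its length is at least $k$, which proves (7).

Summing (7) gives $k(h-1)\le d_h-d_1\le K-1$. Therefore $h+1<K/k+2$. □

The system (3) can be written in the standard form of (VLCP).

**Lemma 3.4.** *For each $t$, the formulas $z_i=1-t-p(\tau_{2i})$ define an affine bijection $y\mapsto z$ of $\mathbb R^K$. In these variables*

$$G=\min\big(z,\ B^1z+tv^1+w^1,\ \dots,\ B^{k-1}z+tv^{k-1}+w^{k-1}\big),$$

*where the rational data $B^r,v^r,w^r$ depend only on $k$, $K$ and $\eta$. For fixed $k$, they can be computed in time polynomial in $K$ and the bit length of $\eta$.*

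*Proof.* The matrix $W=(\tau_{2i}^d)_{1\le i,d\le K}$ is a Vandermonde matrix with distinct nodes and positively rescaled rows, so it is invertible. Its entries have $O(K^2\log\Lambda)$ bits. Substitute $y=W^{-1}((1-t)\mathbf 1-z)$ in (3), where $\mathbf 1$ is the vector of ones. □

**Remark 1.** Take $k=2$, $K=N$, $t=0$ and $\eta=1/2$, and apply Lemmas 3.4 and 2.3. Since $G_i(0,0)=1$, we obtain in every dimension an (AVE) for which $F(x)>0$ is feasible, while every real point satisfies fewer than $N/2+2$ equations. So feasibility of (1) implies essentially nothing beyond Proposition 2.1. This statement needs no complexity assumption.

## 4 Hardness of Overdetermined Systems

We now produce many conditions $\varphi_j(\xi)=\pm1$, with $\varphi_j$ affine, of which it is hard to satisfy even a small fraction.

A *Label Cover* instance consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, a label set $[R]=\{1,\dots,R\}$, and a map $\pi_e:[R]\to[R]$ for each edge. A labelling $\ell:U\cup V\to[R]$ satisfies $e=(u,v)$ if $\pi_e(\ell(v))=\ell(u)$. The *value* of the instance is the largest fraction of edges satisfied by a labelling. One can increase $R$ without changing the value, by letting each $\pi_e$ send the new labels to $\pi_e(1)$.

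We use two known theorems.

**Theorem 4.1.** *a) ([3, 4, 21]) For every $\gamma>0$ there is $R$ such that it is NP-hard to distinguish Label Cover instances with $R$ labels and value $1$ from those of value at most $\gamma$.*

*b) (Dinur and Steurer [7], building on [20]) For every $c>0$ it is NP-hard to distinguish Label Cover instances of size $n$, with at most $n$ labels, of value $1$ from those of value at most $(\log n)^{-c}$.*

**Theorem 4.2** (Meka and Zuckerman [18]). *For integers $2\le T\le R$, one can list in deterministic time $R^{O(1)}2^{O(\log^2T)}$ a multiset $\mathcal F$ of vectors in $\{-1,1\}^R$ with the following property. For every halfspace of $\mathbb R^R$, the fractions of $\mathcal F$ and of $\{-1,1\}^R$ that lie in it differ by at most $1/T$.*

When $R$ is constant one can simply take $\mathcal F=\{-1,1\}^R$. The next lemma is the Littlewood–Offord inequality of Erdős [8], transferred to $\mathcal F$.

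**Lemma 4.3.** *Let $\eta>0$ and $\sigma\in\mathbb R$, and let $\zeta\in\mathbb R^R$ have at least $T^2$ components of absolute value greater than $\eta$. Then $|f^\top\zeta-\sigma|\le\eta$ for a fraction at most $3/T$ of the vectors $f\in\mathcal F$.*

*Proof.* First let $f$ be uniform on $\{-1,1\}^R$. Select $m=T^2$ large components, which we may assume positive, and fix the signs of the others. The sign patterns on the selected components for which the inequality holds form an antichain, since two distinct comparable patterns give sums more than $2\eta$ apart. By Sperner's theorem their probability is at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le m^{-1/2}=1/T$.

The complement of the event is a disjoint union of two halfspaces. Passing to $\mathcal F$ therefore adds at most $2/T$. □

**Proposition 4.4.** *Consider a Label Cover instance and an integer $2\le T\le R$. Put*

$$S=T(R+1),\qquad \eta=\frac1{8R^2(R+2)(S+1)^{R+1}}.$$

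*In time polynomial in the size of the instance, $R$ and $2^{\log^2T}$, one can construct affine functions $\varphi_1,\dots,\varphi_J$ on $\mathbb R^D$, with $D\le J$, such that:*

*a) if the value is $1$, some $\xi\in\{0,1\}^D$ satisfies $\varphi_j(\xi)\in\{-1,1\}$ for all $j$;*

*b) if the value is at most $T^{-3}$, then for every $\xi\in\mathbb R^D$ at most $7J/T$ of the numbers $\varphi_j(\xi)$ lie within distance $\eta$ of $\{-1,1\}$;*

*c) each $\varphi_j$ involves at most $2R$ variables and has integer coefficients bounded in terms of $R$ and $T$ only.*

*Proof.* Introduce a vector of variables $\xi_w\in\mathbb R^R$ for each vertex $w$. For an edge $e=(u,v)$ define

$$\Delta_{e,a}=\sum_{a':\,\pi_e(a')=a}\xi_{v,a'}-\xi_{u,a}\quad(a\in[R]),\qquad \Delta_{e,R+1}=\sum_{a=1}^R\xi_{u,a}-1.$$

The functions are

$$\varphi_{e,f,s}(\xi)=f^\top\xi_v+\sum_{a=1}^{R+1}s^a\Delta_{e,a},\qquad e=(u,v)\in E,\quad f\in\mathcal F,\quad s\in[S].$$

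We have $D\le2R|E|\le S|E||\mathcal F|=J$. The running time and c) are clear.

For a), let $\xi_w$ be the indicator vector of the label of $w$ in a labelling that satisfies all edges. Then all $\Delta_{e,a}$ vanish and $f^\top\xi_v=\pm1$.

For b), fix $\xi$. Say that $(e,f,s)$ *passes* if $\varphi_{e,f,s}(\xi)$ is within $\eta$ of $1$ or of $-1$. Put $L_v=\{a:|\xi_{v,a}|>\eta\}$. We distinguish three kinds of edges $e=(u,v)$.

*Edges with $|\Delta_{e,a}|>1/(8R^2)$ for some $a$.* Fix $f$ and $\sigma\in\{-1,1\}$. Then $\varphi_{e,f,s}(\xi)-\sigma$ is a polynomial in $s$ of degree at most $R+1$. Suppose that its absolute value is at most $\eta$ at $R+2$ integers of $[S]$. The Lagrange basis polynomials for these integers have coefficients bounded by $(S+1)^{R+1}$. Every $|\Delta_{e,a}|$ is then at most $(R+2)(S+1)^{R+1}\eta=1/(8R^2)$, a contradiction. So a fraction at most $2(R+1)/S=2/T$ of the triples of this edge pass.

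*Other edges with $|L_v|\ge T^2$.* Apply Lemma 4.3 for each $s$ and each of the two target values. A fraction at most $6/T$ of the triples of this edge pass.

*The remaining edges.* Let $\rho$ be their proportion in $E$. Label each $u\in U$ by an index $\ell(u)$ maximizing $\xi_{u,a}$. Label each $v\in V$ uniformly at random in $L_v$, or arbitrarily if $L_v$ is empty. On a remaining edge we have $\sum_a\xi_{u,a}\ge7/8$, so $\xi_{u,\ell(u)}\ge7/(8R)$ and

$$\sum_{a':\,\pi_e(a')=\ell(u)}\xi_{v,a'}\ge\frac7{8R}-\frac1{8R^2}\ge\frac3{4R}.$$

Some term of this sum is at least $3/(4R^2)>\eta$, so its index belongs to $L_v$. The edge is therefore satisfied with probability at least $T^{-2}$. It follows that $\rho T^{-2}\le T^{-3}$, that is, $\rho\le1/T$.

Altogether, a fraction at most $6/T+\rho\le7/T$ of the triples pass. □

## 5 The Threshold

We now attach one copy of the system (3) to each function $\varphi_j$.

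**Theorem 5.1.** *Fix $k\ge2$. For an instance of (VLCP) with integer data, consider the two cases:*

- *(Y) the problem has a solution;*
- *(N) for every $z\in\mathbb R^N$, at most $(1/k+\varepsilon)N$ indices satisfy $|H_i(z)|\le1$.*

*a) For every fixed $0<\varepsilon<1-1/k$ there is a constant $C$ such that distinguishing (Y) from (N) is NP-hard, even when all data are bounded by $C$ in absolute value and each row of each $M^r$ has at most $C$ nonzero entries.*

*b) For every fixed $c>0$, distinguishing (Y) from (N) is NP-hard with $\varepsilon=(\log N)^{-c}$.*

*Proof.* Take a Label Cover instance and an integer $T\ge2$, and enlarge $R$ if necessary so that $R\ge T$. Let $\eta$ and $\varphi_1,\dots,\varphi_J$ be given by Proposition 4.4. Define $G$ by (3) with this $\eta$ and with $K=T$. In the unknowns $\xi\in\mathbb R^D$ and $y^1,\dots,y^J\in\mathbb R^T$, consider

$$\begin{cases}\min(\xi_l,\ 1-\xi_l,\ \dots,\ 1-\xi_l)=0, & 1\le l\le D,\\ G_i(\varphi_j(\xi),y^j)=0, & 1\le j\le J,\ 1\le i\le T,\end{cases} \tag{8}$$

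where the first minimum has $k$ arguments. There are $N=D+JT$ equations and as many unknowns. Applying Lemma 3.4 to each $y^j$ gives an invertible affine change of variables that turns (8) into an instance of (VLCP).

If the value of the Label Cover instance is $1$, take $\xi$ from Proposition 4.4 a) and all $y^j=0$. By Theorem 3.3 this solves (8).

Suppose now that the value is at most $T^{-3}$, and take any real point. We count the equations of (8) whose left-hand side has absolute value at most $\eta/2$. The first line contributes at most $D\le J$. By Proposition 4.4 b), at most $7J/T$ indices $j$ have $\varphi_j(\xi)$ within $\eta$ of $\{-1,1\}$, and each of them contributes at most $T$. By Theorem 3.3, every other $j$ contributes less than $T/k+2$. The total is at most

$$J+7J+J\Big(\frac Tk+2\Big)\le\Big(\frac1k+\frac{10}T\Big)N. \tag{9}$$

Next we normalize the data. Multiply all $M^r$ and $q^r$ by a common positive denominator. By Lemma 2.2 this preserves the solutions and the bound (9). Then multiply all $q^r$ by the integer $2/\eta$. The new residual at $2z/\eta$ is $2/\eta$ times the previous residual at $z$. The data are now integers, and (9) bounds the number of indices with $|H_i(z)|\le1$.

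a) Take $T=\lceil10/\varepsilon\rceil$ and use Theorem 4.1 a) with $\gamma=T^{-3}$. Then $R$ and $\eta$ are constants, and the reduction runs in polynomial time. By Lemma 3.4 and Proposition 4.4 c), the entries and their common denominator are bounded by constants, and each row has at most $2R+T$ nonzero entries.

b) For an instance of size $n$ take $T=\lceil(\log n)^{c+1}\rceil$, and use Theorem 4.1 b) with exponent $3c+4$. Instances of bounded size can be decided directly, so we may assume that $n$ is large. Then $(\log n)^{-3c-4}\le T^{-3}$. Moreover, $2^{\log^2T}=n^{o(1)}$ and $\eta$ has polynomial bit length, so the reduction runs in polynomial time. In particular $\log N=O(\log n)$, which gives $10/T\le(\log N)^{-c}$ for large $n$. □

For $k=2$, Theorem 5.1 concerns the ordinary LCP. We can now state the result for (AVE).

**Theorem 5.2.** *Fix $c>0$ and a rational $0<\delta\le1$. For instances of (AVE) with rational data and $\|A-I\|_2\le\delta$, it is NP-hard to distinguish the two cases:*

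- *(Y) the equation has a solution;*
- *(N) for every $x\in\mathbb R^N$,*

$$\#\big\{i:\ |(Ax-|x|-b)_i|\le1\big\}\le\frac N2+\frac N{(\log N)^c}.$$

*Proof.* Apply Lemma 2.3 to the instances of Theorem 5.1 b) with $k=2$. By Lemma 2.2, corresponding points satisfy $|F_i(x)|\ge|H_i(z)|$ for all $i$, and $F(x)=0$ if and only if $H(z)=0$. Since the correspondence is a bijection, both cases are preserved. □

**Corollary 5.3.** *Assume that P ≠ NP. The largest constant fraction of the equations that a deterministic polynomial-time algorithm can satisfy on all solvable instances of sufficiently large dimension is exactly $1/2$ for (AVE) and LCP. For (VLCP) with fixed $k$ it is exactly $1/k$.*

*Proof.* Proposition 2.1 attains these fractions. Suppose that an algorithm guarantees a larger one. Run it on an instance of Theorem 5.1 b) or Theorem 5.2, stop it when its time bound is reached, and count the equations satisfied by its output, if any. For large $N$, this count exceeds the bound in (N) exactly when (Y) holds. Instances of bounded dimension can be decided by enumerating the affine pieces. Hence P = NP. □

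**Remark 2.** All singular values of the matrices in Theorem 5.2 lie in $[1-\delta,1+\delta]$. When they all exceed $1$, (AVE) can be solved completely in polynomial time [12, 17]. Unless P = NP, lowering this bound to $1-\delta$, for any fixed $\delta>0$, thus reduces the guaranteed fraction on solvable instances from $1$ to $1/2$.

## Conclusion and Perspectives

Unless P = NP, one linear program gives the best constant fraction of satisfied equations that can be guaranteed for a solvable (AVE), and likewise for a solvable (VLCP) with fixed $k$. This answers the worst-case form of the question in [1] about better reformulations of complementarity. It does not limit what a reformulation can achieve on random or structured problems, such as those tested there.

Three questions are left open. The first is whether $N/2+N^{\gamma}$ equations of a solvable (AVE) can be satisfied in polynomial time for some $\gamma>0$. The second concerns instances that may be unsolvable: Theorem 5.2 excludes any constant approximation ratio above $1/2$ for the maximum number of satisfied equations, but Proposition 2.1 uses feasibility of the relaxation. The third is the threshold for matrices $A$ for which (AVE) is uniquely solvable for every $b$, a class to which our reduction does not apply.
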